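\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,fullpage}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inlaw}{\stackrel{\mathcal L}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[The arithmetic cost of Pearson IV variates]{The Pearson IV distribution: The arithmetic cost of a random variate and of its arctangent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study exact generators that use unit-cost real arithmetic, comparisons, uniform variates and stored constants, but no transcendental functions and no truncation. For the Pearson IV family with shape $1\le a\le A$ and arbitrary skewness parameter, the best uniform bound on the expected time is $\log_2\log A+O(1)$, and one square root reduces it to a constant. For the arctan-mapped family it is of order $\log\log A$, with or without square roots. The construction rests on a rational approximation that gives $n$ bits of the arctangent in $O(\log n)$ operations from precomputed constants.
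\end{abstract}

\maketitle

\section{The Pearson IV distribution and its arctangent}

A Pearson IV random variable $P_{a,s}$ has density
$$
f(x)=\frac{\gamma\, e^{s\arctan (x)}}{(1+x^2)^a},\qquad x\in\RR,
$$
where $\gamma$ is a normalization constant. The angle $Y_{a,s}=\arctan (P_{a,s})$ has density
$$
h(y)=\gamma\, e^{sy}\cos^{2a-2}(y),\qquad |y|<\pi/2 .
$$
Throughout, we take $a\ge1$, the range in which $h$ is log-concave, and we write $\delta=2a-1$ and $b=2a-2$. A change of sign reduces everything to $s\ge0$.

Devroye and Hill \cite{DH} gave exact generators for $P_{a,s}$ with uniformly bounded expected time. They showed that this can be done without computing $\gamma$, and thus without the gamma function. Their algorithms still call exponential, logarithmic and trigonometric functions, and the one that covers all $a\ge1$ and all $s$ first generates $Y_{a,s}$. We ask how much further the list of functions can be shortened, and whether the detour through $Y_{a,s}$ has a price.

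We use the following model.
\begin{enumerate}
\item[(i)] An \emph{arithmetic generator} is a computation tree, possibly infinite, whose inputs are the parameters. One step draws an independent uniform $[0,1]$ variate, performs one of $+,-,\times,/$, or branches on a test $x\le y$. The operands are inputs, earlier results, or arbitrary real constants stored in the tree. A leaf returns an operand. Truncation is not available.
\item[(ii)] A \emph{generator with square roots} may also take the square root of a nonnegative number in one step.
\item[(iii)] A generator must halt almost surely, and its output must have exactly the required law. Its number of steps is $T$, and its \emph{cost} on a parameter set is the supremum of $\EXP\{T\}$ over that set.
\end{enumerate}
When we say that $a$ is \emph{fixed}, the tree may depend upon $a$ in any manner, and $s$ is the only input. The letter $C$ and the $O(\cdot)$ notation refer to universal constants.

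\begin{theorem}\label{thmP}
{\rm(i)} There is a generator for $P_{a,s}$, $a\ge1$, $s\in\RR$, of finite cost whose only non-arithmetic step is one evaluation of $\sqrt{2a-1}$.

{\rm(ii)} For $A\ge3$, the optimal cost of an arithmetic generator for $P_{a,s}$, $1\le a\le A$, $s\in\RR$, is
$$
\log_2\log A+O(1).
$$
The cost is at least $\log_2\log A-12$ even if only $s=0$ has to be covered.
\end{theorem}

For fixed $a$, the square root is a stored constant, so arithmetic alone yields $P_{a,s}$ in expected time $O(1)$. The angle behaves differently.

\begin{theorem}\label{thmY}
{\rm(i)} There is an arithmetic generator for $Y_{a,s}$, $a\ge1$, $s\in\RR$, with $\EXP\{T\}\le C\log\log(a+2)$.

{\rm(ii)} Let $a\ge3$ be fixed. Every generator with square roots for $Y_{a,s}$, $0\le s\le 3(a-1)/(2\pi)$, has cost at least $\frac1{14}\log_2\log a-C$.
\end{theorem}

The range in (ii) is the one on which \cite{DH} uses a Gaussian envelope. The difficulty is that $Y_{a,s}$ reveals the mode $\arctan(s/b)$ to about $\frac12\log_2 a$ bits. To prove (i), we thus need $n$ bits of an arctangent in $O(\log n)$ arithmetic operations.

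The arithmetic-geometric mean gives $n$ bits of the logarithm and the arctangent in $O(\log n)$ steps, but these steps include square roots (Brent \cite{Brent}). Replacing each root by Newton's iteration leads to $O(\log^2n)$ operations. Borwein and Borwein \cite{BB} record this upper bound for the logarithm, together with a lower bound of order $\log n$, and raise the question of closing the gap. The next result closes it when constants may be precomputed.

\begin{theorem}\label{thmR}
Let $n\ge8$ be a power of two. Each of the functions $\arctan$ on $[-1,1]$ and $\log$ on $[1/2,2]$ can be computed to within $2^{-n}$ by at most $16\log_2n+9$ arithmetic operations, without branching, from $2\log_2n+1$ stored real constants that depend upon $n$ only, and a few fixed rational numbers.
\end{theorem}

Generators that avoid transcendental functions go back to von Neumann \cite{vN} and Forsythe \cite{For}; see Karney \cite{Kar} for the normal law. Recently, Greaves \cite{Gr} and Devroye \cite{D26} removed the loops from generators for the gamma and related laws, and for log-concave densities with known mode and normalization. They retain the elementary functions and do not consider lower bounds on the time. The closest lower bounds known to us are those of order $\log\log(1/\epsilon)$ for the deterministic approximation of square roots (Bshouty, Mansour, Schieber and Tiwari \cite{BMST}) and of logarithms \cite{BB}. To our knowledge, Theorems \ref{thmP}--\ref{thmR} are new.

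Section \ref{tools} collects three classical tools. Theorem \ref{thmP} is proved in Sections \ref{pareto} and \ref{lowerP}, Theorem \ref{thmR} in Section \ref{agm}, and Theorem \ref{thmY} in Sections \ref{angle} and \ref{lowerY}. The last section returns to the Bayesian model of \cite{DH}.

\section{Exponential variates, Pareto variates and coins}\label{tools}

We write $U$ for a uniform $[0,1]$ variate, $E$ for a standard exponential variate, and $W_c\inlaw e^{E/c}$ for a Pareto variate, so that $\PROB\{W_c>x\}=x^{-c}$ for $x\ge1$. In an algorithm, each occurrence is a fresh independent copy. A \emph{coin} is a Bernoulli random variable.

\begin{lemma}\label{basic}
Each of the following has an arithmetic generator with expected time $O(1)$:
\begin{enumerate}
\item[(i)] $E$;
\item[(ii)] $W_c$, for $c\ge1/8$;
\item[(iii)] a coin with success probability $\exp(-\int_I\rho)$, given a bounded interval $I$ and a number $M$, provided that $\rho$ can be evaluated in $O(1)$ steps, $0\le\rho\le M$ on $I$, and $\int_I\rho\ge M|I|/16$.
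\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is von Neumann's comparison method \cite{vN}.

Part (ii) is dynamic thinning \cite[Section VI.2]{D86} for the decreasing hazard rate $c/x$. Starting from $W=1$, repeat $F\gets1+E/c$, $W\gets WF$ until $UF\le1$. By Jensen's inequality, a round is the last one with probability $\EXP\{1/F\}\ge 1/(1+1/c)\ge1/9$.

Part (iii) is Poisson thinning (Lewis and Shedler \cite{LS}). In each round, add $E$ to a running sum, and report success if the sum exceeds $M|I|$. Otherwise, draw $t$ uniformly on $I$ and report failure if $UM\le\rho(t)$. Success means that a Poisson process with intensity $\rho$ has no point in $I$. Each round halts with probability at least $1/16$.
\end{proof}

Here and below, the expected time of a loop with i.i.d.\ rounds is the expected number of rounds times the expected time of one round, by Wald's identity.

\section{Rejection from a Pareto distribution}\label{pareto}

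We begin with the positive half of the law. Let $X$ be distributed as $P_{a,s}$ conditional on $P_{a,s}>0$, and put $V=1/(1+X)$. For $0\le v\le1$, define
$$
\kappa(v)=\frac1{v^2+(1-v)^2}\in[1,2],\qquad
\theta(v)=\int_0^v\kappa(t)\,dt=\arctan\left(\frac v{1-v}\right).
$$
Then $\theta(V)=\pi/2-\arctan (X)$ and $\sin^2\theta(v)=v^2\kappa(v)$. With respect to $dv/v$, the density of $V$ is therefore proportional to
\begin{equation}\label{densV}
\sqrt{\kappa(v)}\,p(v),\qquad\text{where}\quad p(v)=e^{-s\theta(v)}\sin^\delta\theta(v).
\end{equation}
Since $\cot\theta(v)=(1-v)/v$, we have
$$
v\,(\log p)'(v)=\delta\,\kappa(v)\left(1-\frac v{v_0}\right),\qquad v_0=\frac\delta{\delta+s}.
$$
The maximizer $v_0$ is a rational function of the parameters, which is why no arctangent will be needed. If $v=v_0z^S<1$ with $S=\pm1$ and $z\ge1$, then
\begin{equation}\label{ratio}
\frac{p(v)}{p(v_0)}=\exp\left(-\int_1^z\lambda(t)\,\frac{dt}t\right),\qquad
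\lambda(t)=\delta\,\kappa(v_0t^S)\,|t^S-1| .
\end{equation}
Assume that we are given a number $k$ with
\begin{equation}\label{scale}
\sqrt\delta/8\le k\le\sqrt\delta/4 ,
\end{equation}
and set $t_0=\delta/(\delta-2k)$ and $\rho(t)=(\lambda(t)-k\mathbf 1_{t>t_0})/t$. The tests in the following algorithm are made in the order shown, and a round is abandoned at the first failure.

\begin{algorithm}[H]
\caption{Generator for $V$, given $k$ as in \eqref{scale}}\label{algV}
\begin{algorithmic}[1]
\Repeat
\State let $S$ be a random sign, $Z\gets W_k$, $V\gets v_0Z^S$
\State test whether $V<1$, whether $ZW_k\ge t_0$, and whether $2U^2\le\kappa(V)$
\State test a coin with success probability $\exp(-\int_1^Z\rho)$
\Until{all four tests succeed}
\State \textbf{return} $V$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemV}
Algorithm \ref{algV} is arithmetic, its output has the law \eqref{densV}, and its expected time is $O(1)$ uniformly over $a\ge1$ and $s\ge0$.
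\end{lemma}

\begin{proof}
We first implement the coin. The function $\omega(t)=|t^S-1|$ is nonnegative, increasing and concave on $[1,\infty)$. For $t>t_0$, we have $\lambda(t)\ge\delta(1-1/t_0)=2k$. Hence
$$
\frac{\delta\omega(t)}{2t}\le\rho(t)\le\frac{2\delta\omega(t)}t,\qquad 1\le t\le Z.
$$
Cut $[1,Z]$ at the powers of two. On a piece $[t_1,t_2]$, we have $\rho\le M=2\delta\omega(t_2)/t_1$. By concavity, the average of $\omega$ on the piece is at least $\omega(t_2)/2$, so the average of $\rho$ is at least $\delta\omega(t_2)/(4t_2)\ge M/16$. Lemma \ref{basic} supplies one coin per piece, and we require all of them to succeed. The expected number of pieces is at most $1+\EXP\{\log_2Z\}\le1+8/\log2$. Thus, a round takes expected time $O(1)$.

With respect to $dz/z$, the density of $Z$ is $kz^{-k}$. Given $S$ and $Z=z$ with $v=v_0z^S<1$, the last three tests succeed with probabilities
$$
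\min\left(1,(z/t_0)^k\right),\qquad\sqrt{\kappa(v)/2},\qquad
\frac{p(v)}{p(v_0)}\max\left(1,(z/t_0)^k\right).
$$
So the value accepted in one round has subdensity
$$
\frac k2\,t_0^{-k}\sqrt{\frac{\kappa(v)}2}\,\frac{p(v)}{p(v_0)}
$$
with respect to $dv/v$ on $(0,1)$. This is proportional to \eqref{densV}.

Finally, $2k\le\delta/2$, so $k\log t_0\le2k^2/(\delta-2k)\le1/4$. For $S=-1$ and $z=e^\tau$, the bound $\lambda(t)\le2\delta\log t$ and \eqref{ratio} give $p(v)/p(v_0)\ge e^{-\delta\tau^2}$. The probability of acceptance is therefore at least
$$
\frac{\sqrt\delta}{16}\,\frac{e^{-1/4}}{\sqrt2}\int_0^\infty e^{-\delta\tau^2}d\tau>\frac1{33}.\qedhere
$$
\end{proof}

The negative half is recovered by a variant of the symmetrization in \cite{DH}. Generate $V$ and a random sign, and set $X=1/V-1$. If the sign is positive, return $X$. If it is negative, return $-X$ with probability
\begin{equation}\label{sign}
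\frac{f(-X)}{f(X)}=e^{-2s\arctan (X)}=\exp\left(-\int_V^12s\kappa(t)\,dt\right),
\end{equation}
and otherwise start again. Lemma \ref{basic} applies with $M=4s$, at most two rounds are needed on average, and the output has density $f$. The choice $k=\sqrt\delta/4$ proves Theorem \ref{thmP}(i).

If $a\le A$, a binary search among stored powers of four finds the integer $i$ with $4^i\le\delta<4^{i+1}$ in $\log_2\log A+O(1)$ comparisons. The stored constant $k=2^{i-2}$ then satisfies \eqref{scale}. As the search is done only once, this proves the upper bound in Theorem \ref{thmP}(ii).

\section{A lower bound for arithmetic generators}\label{lowerP}

We now show that the binary search cannot be improved by more than a constant number of steps. On a log-log plot, a rational function has a slope close to an integer except on a set of small measure, whereas the scale of $P_{a,0}$ has slope $-1/2$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. We write $|\cdot|$ for Lebesgue measure.

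\begin{lemma}\label{slope}
Let $R\not\equiv0$ be a real rational function of degree at most $D$, where $D\ge1$, and let $\varphi(\tau)=\log|R(e^\tau)|+\tau/2$. For $r\ge1$,
$$
\left|\{\tau\in\RR:|\varphi(\tau)|\le r\}\right|\le56\,rD .
$$
\end{lemma}

\begin{proof}
Let $z_j$ run through the complex zeros and poles of $R$, with multiplicity. There are at most $2D$ of them, and
$$
\varphi'(\tau)=\frac12+\sum_j\pm\,\mathrm{Re}\,\frac{e^\tau}{e^\tau-z_j}.
$$
If $z_j=0$, the fraction equals one. Otherwise, with $\tau_j=\log|z_j|$, it lies within $1/(e^{|\tau-\tau_j|}-1)$ of $0$ or $1$. Put
$$
\Delta(\tau)=\sum_{j:z_j\ne0}2e^{-|\tau-\tau_j|}.
$$
If $\Delta(\tau)\le1/4$, then every $|\tau-\tau_j|$ is at least $\log8$, and these errors add up to at most $\Delta(\tau)$. It follows that $|\varphi'(\tau)|\ge1/4$. Since $\int\Delta\le8D$, we have $|\{\Delta>1/4\}|\le32D$.

The function $xR(x)^2$ has odd order at zero. It is thus nonconstant, and takes each value at most $2D+1$ times. The same is true of $\varphi$, and a change of variables gives $\int_{|\varphi|\le r}|\varphi'|\le2r(2D+1)\le6rD$. Hence $|\{|\varphi|\le r,\ \Delta\le1/4\}|\le24rD$.
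\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thmP}(ii)]
Take $s=0$ and $\delta=e^\tau$, where $\tau$ is uniform on $[0,L]$ and $L=\log(2A-1)$. Let $X$ be the output. Given $\tau$, $\sqrt\delta X$ has the Student-t law with $\delta\ge1$ degrees of freedom. Its density is at most
$$
\frac{(1+x^2/\delta)^{-(\delta+1)/2}}{\sqrt{2\pi}}\le\frac1{\sqrt{2\pi}\,(1+x^2/2)}\le\frac1{1+x^2},
$$
by Bernoulli's inequality. Therefore,
\begin{equation}\label{tails}
\PROB\left\{\left|\log|X|+\tau/2\right|>r\right\}\le4e^{-r}.
\end{equation}

Freeze the uniform variates, and consider the leaves that are reached within $t$ steps for some $\delta$. If the path to a leaf contains $q$ comparisons, it contains at most $t-q$ arithmetic operations. Each operation at most doubles the largest degree so far, so the leaf returns a rational function of $\delta$ of degree at most $2^{t-q}$. By Kraft's inequality, these bounds add up to at most $2^t$ over all such leaves.

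Apply Lemma \ref{slope} to each leaf whose function is not identically zero, average over the uniform variates, and use \eqref{tails}. This yields
$$
\PROB\{T\le t\}\le\frac{56\,r\,2^t}L+4e^{-r},\qquad r\ge1 .
$$
Let $t^*=\lfloor\log_2L\rfloor$, and use this bound with $t=t^*-i$ and $r=i$ for $i\ge10$. Then
$$
\EXP\{T\}\ge t^*-\sum_{i\ge1}\PROB\{T\le t^*-i\}
\ge t^*-9-\sum_{i\ge10}\left(56\,i\,2^{-i}+4e^{-i}\right)\ge\log_2L-12 .
$$
The cost is at least this average over $\tau$, and $L\ge\log A$.
\end{proof}

\section{A rational approximation of the arctangent}\label{agm}

For $w>0$, define
$$
\Phi(w)=\int_0^\infty\frac w{w+t^2}\,\frac{dt}{\sqrt{1+t^2}}
=\int_0^1\frac{dv}{1+(1/w-1)v^2},
$$
where we substituted $v=t/\sqrt{1+t^2}$. Thus,
\begin{equation}\label{phi}
\arctan (x)=x\,\Phi\left(\frac1{1+x^2}\right),\qquad
\log (x)=2y\,\Phi\left(\frac1{1-y^2}\right)\quad\text{with }y=\frac{x-1}{x+1}.
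\end{equation}

The usual methods based on the arithmetic-geometric mean place the argument in the modulus of an elliptic integral, so their square roots depend upon the argument. We instead regard $\Phi$ as a limit of complete elliptic integrals of the third kind, and keep the argument out of the modulus. All square roots then become constants.

Let $n=2^\ell$ with $\ell\ge3$. Define
$$
p_0=e^n,\quad q_0=1,\quad p_{j+1}=\frac{p_j+q_j}2,\quad q_{j+1}=\sqrt{p_jq_j},\quad r_j=p_jq_j,
$$
and
$$
\Lambda=\int_0^\infty\frac{dt}{\sqrt{(1+t^2)(1+e^{-2n}t^2)}}\le n+2 .
$$
The bound follows by splitting the integral at $1$ and $e^n$. The stored constants are $r_0,\dots,r_{2\ell-1}$ and $\Lambda/2$.

\begin{algorithm}[H]
\caption{Approximation of $\Phi(w)$ to $n=2^\ell$ bits}\label{algPhi}
\begin{algorithmic}[1]
\State $Q\gets1$, $\Sigma\gets1$
\For{$j=0,\dots,2\ell-1$}
\State $x\gets w+r_j$
\State $Q\gets Q\,(1/2-r_j/x)$, $\Sigma\gets\Sigma+Q$, $w\gets x^2/(4w)$
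\EndFor
\State \textbf{return} $(\Lambda/2)\,\Sigma$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemPhi}
For $1/2\le w\le2$, the output of Algorithm \ref{algPhi} is within $2^{-n}$ of $\Phi(w)$.
\end{lemma}

\begin{proof}
Put $w_0=w$, $Q_0=1$, and
$$
w_{j+1}=\frac{(w_j+r_j)^2}{4w_j},\qquad
\epsilon_j=\frac{w_j-r_j}{w_j+r_j},\qquad Q_{j+1}=\frac{\epsilon_jQ_j}2 .
$$
The output is $(\Lambda/2)\sum_{j=0}^{2\ell}Q_j$. Let $\xi_j$ be a positive random variable with density proportional to $((t^2+p_j^2)(t^2+q_j^2))^{-1/2}$, and set
$$
H_j=\EXP\left\{\frac{w_j}{w_j+\xi_j^2}\right\}\in(0,1).
$$
Since $0\le1-(1+e^{-2n}t^2)^{-1/2}\le e^{-n}t$, we have
\begin{equation}\label{err1}
0\le\Phi(w)-\Lambda H_0\le e^{-n}\int_0^\infty\frac{w\,dt}{w+t^2}\le\frac\pi{\sqrt2}\,e^{-n}.
\end{equation}

Next, we derive a recursion for $H_j$. A change of variables shows that $r_j/\xi_j\inlaw\xi_j$. For $u=|t-r_j/t|/2$, we have
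$$
u^2+q_{j+1}^2=\frac{(t^2+r_j)^2}{4t^2},\qquad
u^2+p_{j+1}^2=\frac{(t^2+p_j^2)(t^2+q_j^2)}{4t^2},\qquad
\left|\frac{du}{dt}\right|=\frac{t^2+r_j}{2t^2},
$$
and so $|\xi_j-r_j/\xi_j|/2\inlaw\xi_{j+1}$. Moreover,
$$
\frac{w_j}{w_j+t^2}+\frac{w_j}{w_j+r_j^2/t^2}-1
=\frac{(w_j^2-r_j^2)\,t^2}{(w_j+t^2)(w_jt^2+r_j^2)}
=\epsilon_j\,\frac{w_{j+1}}{w_{j+1}+u^2}.
$$
Taking expectations gives $2H_j-1=\epsilon_jH_{j+1}$, whence
\begin{equation}\label{series}
H_0=\frac12\sum_{j=0}^{2\ell}Q_j+Q_{2\ell+1}H_{2\ell+1}.
\end{equation}

To bound the remainder, let $\sigma_j=\frac12\log(p_j/q_j)$ and $\zeta_j=\frac12\log(w_j/r_j)$. Then $\epsilon_j=\tanh\zeta_j$. Also, $w_{j+1}=r_j\cosh^2\zeta_j$ and $r_{j+1}=r_je^{2\sigma_{j+1}}$, and we obtain
$$
\sigma_{j+1}=\tfrac12\log\cosh\sigma_j,\qquad
\zeta_{j+1}=\log\cosh\zeta_j-\sigma_{j+1}.
$$
As $\sigma_0=n/2$ and $\sigma_{j+1}\le\sigma_j/2$, we have $\sigma_\ell\le1/2$. The inequality $|\zeta_j|\le\sigma_j+1/2$ holds for $j=0$. It passes from $j$ to $j+1$, because $\log\cosh$ is $1$-Lipschitz, so that $0\le\log\cosh\zeta_j\le2\sigma_{j+1}+1/2$.

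Thus, $\mu_j=\max(\sigma_j,|\zeta_j|)$ satisfies $\mu_\ell\le1$. Both $\log\cosh\zeta_j$ and $\sigma_{j+1}$ lie in $[0,\mu_j^2/2]$, so $\mu_{j+1}/2\le(\mu_j/2)^2$. After $\ell$ more steps, $\mu_{2\ell}\le2^{1-n}$, and
$$
|Q_{2\ell+1}|\le2^{-2\ell-1}|\epsilon_{2\ell}|\le2^{-n}/n^2 .
$$
By \eqref{err1} and \eqref{series}, the total error is at most
$$
\frac\pi{\sqrt2}\,e^{-n}+\frac{n+2}{n^2}\,2^{-n},
$$
which is less than $2^{-n}$ for $n\ge8$.
\end{proof}

Algorithm \ref{algPhi} takes $16\ell+1$ operations, and each formula in \eqref{phi} takes at most eight more. On the intervals of Theorem \ref{thmR}, the argument of $\Phi$ lies in $[1/2,2]$, and the factor in front of $\Phi$ is at most one in absolute value. This proves Theorem \ref{thmR}.

\begin{remark}
\textsc{references.} The substitution $t\mapsto(t-r_j/t)/2$ is the one used by Newman \cite{New}. The series behind \eqref{series} is the known quadratically convergent scheme for the complete elliptic integral of the third kind; see Carlson \cite{Car} and \cite[Section 19.8]{DLMF}. Precomputed constants play a similar role in composite Zolotarev approximations of the sign function (Nakatsukasa and Freund \cite{NF}). What is added here is the use of a fixed, nearly degenerate modulus to obtain $\arctan$ and $\log$. We make no claim about bit complexity, or about programs that must build their constants from integers. $\square$
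\end{remark}

\section{An exact generator for the arctan-mapped density}\label{angle}

An approximate arctangent of $P_{a,s}$ is not an exact copy of $Y_{a,s}$. We get around this by surrounding $V$ with a random interval $(V_-,V_+)$ such that $\theta(V)$ is conditionally uniform on $(\theta(V_-),\theta(V_+))$. A fresh uniform point of that interval can then be found from approximations of its endpoints. This is an auxiliary variable step in the manner of Damien, Wakefield and Walker \cite{DWW}, started in equilibrium.

The density of $\theta(V)$ is $\eta(z)\propto e^{-sz}\sin^b(z)$ on $(0,\pi/2)$. Let $g(v)=\eta(\theta(v))$ and $c=8a$, and define
$$
\lambda_1(t)=\frac{c-b(1-t)\kappa(t)}t,\qquad\lambda_2(t)=s\kappa(t),\qquad0<t<1 .
$$
Then $c/(2t)\le\lambda_1(t)\le c/t$, $s\le\lambda_2(t)\le2s$, and
\begin{equation}\label{balance}
\lambda_1(t)+\lambda_2(t)=\frac ct-(\log g)'(t).
\end{equation}

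\begin{algorithm}[H]
\caption{Generator for the density $\eta$}\label{algZ}
\begin{algorithmic}[1]
\State generate $V$ by Algorithm \ref{algV}, and set $V_-\gets V/W_c$
\State $V_1\gets V$; repeat $V_1\gets V_1W_c$ until $V_1\ge1$ or $cU\le V_1\lambda_1(V_1)$
\State $V_2\gets V$; repeat $V_2\gets V_2+E/(2s)$ until $V_2\ge1$ or $2U\le\kappa(V_2)$
\Statex \Comment{if $s=0$, set $V_2\gets1$ instead}
\State $V_+\gets\min(1,V_1,V_2)$
\State \textbf{return} $Z$, uniform on $(\theta(V_-),\theta(V_+))$ \Comment{see Lemma \ref{lemU}}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemZ}
The output of Algorithm \ref{algZ} has density $\eta$. Given $k$ as in \eqref{scale}, lines 1--4 are arithmetic and take expected time $O(1)$.
\end{lemma}

\begin{proof}
Lines 2 and 3 thin Poisson processes with intensities $c/t$ and $2s$ down to $\lambda_1$ and $\lambda_2$. Each round halts with probability at least $1/2$, which proves the time bound.

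Given $V=v$, the variables $V_-$ and $V_+$ are independent. By \eqref{balance}, for $0<x<v<y\le1$,
$$
\PROB\{V_-\le x\mid V=v\}=\frac{x^c}{v^c},\qquad
\PROB\{V_+\ge y\mid V=v\}=\frac{y^{-c}g(y)}{v^{-c}g(v)} .
$$
Define measures on $(0,1]$ by $\nu_-(0,x]=x^c$ and $\nu_+[y,1]=y^{-c}g(y)$. With $z=\theta(v)$, the joint law of $(V_-,V_+,\theta(V))$ is
$$
\frac{\nu_-(dx)}{v^c}\,\frac{\nu_+(dy)}{v^{-c}g(v)}\,\eta(z)\,dz=\nu_-(dx)\,\nu_+(dy)\,dz
\qquad\text{on }\theta(x)<z<\theta(y).
$$
So, given $(V_-,V_+)$, $\theta(V)$ is uniform on $(\theta(V_-),\theta(V_+))$, and $Z\inlaw\theta(V)$.
\end{proof}

The last line is carried out in the spirit of the series method \cite[Section IV.5]{D86}.

\begin{lemma}\label{lemU}
Given $0<v_-<v_+\le1$, a uniform variate on $(\theta(v_-),\theta(v_+))$ has an arithmetic generator with expected time at most
$$
C\log\left(2+\log\frac{v_+}{v_+-v_-}\right).
$$
\end{lemma}

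\begin{proof}
For $v\le1/2$, write $\theta(v)=\arctan(v/(1-v))$. For $v>1/2$, write $\theta(v)=\pi/2-\arctan((1-v)/v)$. In either case, \eqref{phi} and Lemma \ref{lemPhi} give a number $\theta_n(v)$ within $2v\,2^{-n}$ of $\theta(v)$ in $O(\log n)$ steps.

Put $d=v_+-v_-$ and $e_n=2v_+2^{-n}$. Let $n_0$ be the first of $8,16,32,\dots$ with $e_{n_0}\le d$. It is found in $O(\log n_0)$ steps, and $n_0\le8+2\log_2(2v_+/d)$. The target interval has length between $d$ and $2d$. Therefore,
$$
Z=\theta_{n_0}(v_-)-d+4dU
$$
is uniform on an interval that contains the target, and falls in the target with probability at least $1/4$. We draw such candidates until one does.

To test a candidate, compute $\theta_n(v_\pm)$ for $n=n_0,2n_0,4n_0,\dots$ until both distances $|Z-\theta_n(v_\pm)|$ exceed $e_n$. At that point, the position of $Z$ relative to both endpoints is known. If the test is undecided at precision $n$, then $Z$ is within $2e_n$ of an endpoint. This has probability at most $2e_n/d\le2^{1-(n-n_0)}$. Precision $2^in_0$ takes $O(i+\log n_0)$ steps, so the expected time per candidate is $O(\log n_0)$.
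\end{proof}

\begin{proof}[Proof of Theorem \ref{thmY}(i)]
Find the integer $i$ with $4^i\le\delta<4^{i+1}$ by doubling the exponent and then bisecting, and set $k=2^{i-2}$. This takes $O(\log\log(a+2))$ comparisons. In Algorithm \ref{algZ},
$$
\frac{V_+}{V_+-V_-}\le\frac1{1-V_-/V}\inlaw\frac1{1-e^{-E/c}}\le1+\frac cE ,
$$
and $\EXP\{\log(1+c/E)\}=O(\log(a+2))$. By Lemmas \ref{lemZ} and \ref{lemU} and Jensen's inequality, Algorithm \ref{algZ} takes expected time $O(\log\log(a+2))$.

The variable $Y=\pi/2-Z$ is distributed as $Y_{a,s}$ conditional on being positive. Draw a random sign, as in \eqref{sign}. Return $Y$ if it is positive, return $-Y$ if it is negative and $E\ge2sY$, and otherwise start again. The output has density $h$, and at most two rounds are needed on average.
\end{proof}

The generator draws on an infinite table of constants, which does not depend upon $a$ or $s$.

\section{A lower bound for generators with square roots}\label{lowerY}

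We need a quantitative form of the fact that the tangent is transcendental. The proof combines an integer Wronskian with the standard divided difference bound for sublevel sets (see, e.g., Carbery, Christ and Wright \cite{CCW}).

\begin{lemma}\label{trans}
Let $D\ge1$ be an integer and $N=(D+1)^2$. Let $\Psi(x,y)$ be a real polynomial of degree at most $D$ whose coefficients have absolute values adding up to one. Put $G(m)=\cos^D(m)\,\Psi(\tan (m),m)$. For all $\epsilon>0$,
$$
\left|\{m\in[0,1]:|G(m)|\le\epsilon\}\right|\le e^{CD^5}\epsilon^{1/N}.
$$
\end{lemma}

\begin{proof}
The $N$ functions $\phi_{ij}(m)=m^j\sin^i(m)\cos^{D-i}(m)$, $0\le i,j\le D$, are linearly independent on $\RR$. Indeed, a polynomial that vanishes at $(x,\arctan (x)+l\pi)$ for all real $x$ and all integers $l$ is zero. Equip their span with the $\ell^1$ norm of the coefficients, so that $\|G\|=1$. Since
$$
\phi_{ij}'=j\phi_{i,j-1}+i\phi_{i-1,j}-(D-i)\phi_{i+1,j},
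$$
differentiation acts on the span as an integer matrix of norm at most $2D$. With $B=(2D)^N$, it follows that $|G^{(r)}|\le B$ on $[0,1]$ for $r\le N$. Exponentiating the matrix shows that translation by any number in $[-1,1]$ has norm at most $e^{2D}$.

By the Cayley--Hamilton theorem, every $F$ in the span satisfies a monic linear differential equation of order $N$ with constant coefficients. So the map $F\mapsto(F^{(r)}(0))_{0\le r<N}$ is invertible. Its matrix has integer entries bounded by $B$, and Cramer's rule gives $\|F\|\le(NB)^N\max_{r<N}|F^{(r)}(0)|$. Applying this to the translates of $G$, we obtain
$$
\max_{r<N}|G^{(r)}(m)|\ge\alpha=e^{-2D}(NB)^{-N},\qquad0\le m\le1 .
$$

Cover $[0,1]$ by at most $3B/\alpha$ closed subintervals of length at most $\alpha/(2B)$. On each of them, $|G^{(r)}|\ge\alpha/2$ throughout for some $r<N$. Let $\epsilon<\alpha/2$, and suppose that $\{|G|\le\epsilon\}$ meets such an interval in a set of measure $\mu>0$. Then $r\ge1$, and that set contains points $m_0,\dots,m_r$ with $|m_i-m_j|\ge|i-j|\mu/r$. The divided difference of $G$ at these points satisfies
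$$
\frac\alpha{2\,r!}\le|G[m_0,\dots,m_r]|\le\epsilon\left(\frac r\mu\right)^r\sum_{i=0}^r\frac1{i!\,(r-i)!}
=\frac\epsilon{r!}\left(\frac{2r}\mu\right)^r .
$$
Hence $\mu\le2N(2\epsilon/\alpha)^{1/N}$, and the total measure is at most $(6NB/\alpha)(2\epsilon/\alpha)^{1/N}$. This bound is trivially true for $\epsilon\ge\alpha/2$. It remains to note that $\log(NB/\alpha)=O(D^4\log(2D))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmY}(ii)]
We may assume that $a\ge5$ and that the cost $K$ is finite. Let $s=b\tan (m)$ with $0\le m\le1/5$; these values lie in the stated range. Integration by parts gives
$$
1=-\int(y-m)h'(y)\,dy=b\,\EXP\{(Y_{a,s}-m)(\tan (Y_{a,s})-\tan (m))\}\ge b\,\EXP\{(Y_{a,s}-m)^2\}.
$$
Put $\epsilon=2/\sqrt b<4/5$, $t=\lceil2K\rceil$ and $D=2^t$. By the inequalities of Markov and Chebyshev, for each $m$, the generator halts within $t$ steps with an output within $\epsilon$ of $m$ with probability at least $1/4$.

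By Fubini's theorem, we can freeze the uniform variates so that this happens for a set of $m$ of measure at least $1/20$. There are at most $D$ leaves of depth at most $t$. So there is one leaf, and a set $J\subset[0,1/5]$ with $|J|\ge1/(20D)$, such that every $m\in J$ leads to that leaf, and the output $y(m)$ satisfies $|y(m)-m|\le\epsilon$.

Introduce a complex variable for $s$, and one for the result of each arithmetic operation or square root on the path to this leaf. Each such step imposes an equation of degree at most two, namely $x=x'\pm x''$, $x=x'x''$, $xx''=x'$ or $x^2=x'$. By B\'ezout's inequality (Heintz \cite{Hei}), the degrees of the irreducible components of the solution set add up to at most the product of the degrees of the equations, which is at most $D$.

On the open set where no denominator vanishes, each value of $s$ allows only finitely many solutions. Hence the components that meet this set have dimension at most one. The projection of such a component on the plane with coordinates $s/b$ and the output lies on a curve whose degree does not exceed that of the component. Multiply the equations of these curves, and take a nonzero real or imaginary part. We obtain a nonzero real polynomial $\Psi$ of degree at most $D$ with
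$$
\Psi(\tan (m),y(m))=0,\qquad m\in J .
$$

Normalize $\Psi$ as in Lemma \ref{trans}. For $m\in J$, the numbers $\tan(m)$, $m$ and $y(m)$ lie in $[-1,1]$, so the mean value theorem gives $|\Psi(\tan (m),m)|\le D\epsilon$. By Lemma \ref{trans},
$$
\frac1{20D}\le e^{CD^5}(D\epsilon)^{1/(D+1)^2}.
$$
Thus, $\log a=O(D^7)$, that is, $t\ge\frac17\log_2\log a-O(1)$. Since $K\ge(t-1)/2$, we are done.
\end{proof}

\section{Overview and a statistical consequence}

The table lists the optimal costs as $A\to\infty$. In every row, $s$ ranges over $\RR$.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & arithmetic & with square roots\\ \hline
$P_{a,s}$, $a=A$ fixed & $\Theta(1)$ & $\Theta(1)$\\
$P_{a,s}$, $1\le a\le A$ & $\log_2\log A+O(1)$ & $\Theta(1)$\\
$Y_{a,s}$, $a=A$ fixed & $\Theta(\log\log A)$ & $\Theta(\log\log A)$\\
$Y_{a,s}$, $1\le a\le A$ & $\Theta(\log\log A)$ & $\Theta(\log\log A)$
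\end{tabular}
\end{table}

The rows with fixed $a$ describe the Bayesian model of \cite{DH}. There, an observation $y$ comes from the convolved hyperbolic secant exponential family with sample size $n\ge1$, mean parameter $\mu$ and natural parameter $\arctan(\mu)$. Under the conjugate prior with parameters $\mu_0$ and $m_0>0$, the posterior law of $\mu$ is that of $P_{a,s}$ with
$$
a=1+\frac{m_0+n}2,\qquad s=m_0\mu_0+y .
$$
So $a$ is known before the data arrive, and only $s$ is an input. Uniformly over $y$, an exact posterior draw of the mean parameter takes $O(1)$ arithmetic steps on average. For the natural parameter, the optimal cost over all $y$ grows as $\log\log(m_0+n)$, with or without square roots.

\begin{remark}
\textsc{limitations.} The algorithms were designed to settle orders of growth, and we have not tuned their constants or timed them. The leading constant for $Y_{a,s}$ is not determined here. Our lower bounds do not apply when truncation or transcendental functions are allowed, and our generators do not cover $1/2<a<1$. $\square$
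\end{remark}

\end{document}
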